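# Large Correction Properties of Weighted Monte Carlo Estimators: Which Objectives Reproduce the Entropy Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Monte Carlo corrects a simulated model by reweighting replications until chosen control variables have prescribed averages. The weights minimize a convex objective. Glasserman and Yu (2005) showed that the corrected model depends on this objective, and they left open whether entropy deserves a special place. We show that it does when the correction is large and is spread over many risk factors.

Suppose that the minimum-entropy correction is an exponential tilt, with relative entropy $K$. Consider nonnegative weights and a class of objectives that contains entropy and all powers $w^p$, $p>1$. For independent factors and additive controls, under moment bounds on each factor, every objective in the class gives a model within relative entropy $O(\log(2+K))$ of the entropy solution. This order is sharp, and the bound does not depend on the number of factors or controls. For $N$ factors satisfying a two-sided mixing condition, the bound is $O(\log N)$. Corresponding bounds hold for the estimators once the number of replications exceeds $e^K$ by a polynomial factor. With $o(e^K)$ replications, nonnegative weights are unlikely to exist.

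Among strictly convex objectives that are finite on $[0,\infty)$, we also characterize those that agree asymptotically with entropy along every regular sequence of problems. None of them grows more slowly than entropy itself.

*Subject classifications:* simulation: statistical analysis; finance: asset pricing; probability: entropy.

## 1. Introduction

A simulation model often disagrees with facts known about the system it describes. A pricing model, for instance, may miss the market prices of liquid options. Weighted Monte Carlo (WMC) removes the disagreement by weighting the replications, and it selects the weights by minimizing a convex objective. Avellaneda et al. (2001) developed this method for calibration, using entropy as the objective.

Glasserman and Yu (2005) examined the role of the objective. In their *unbiased* case the model is already correct, and smooth objectives give essentially the same estimator. Deville and Särndal (1992) have a parallel result in survey sampling. In the *biased* case the weights change the model, and each objective has its own limit. Glasserman and Yu found no general basis for choosing among these limits and noted that a convincing argument for entropy was missing. They also suggested using optimized weights in place of a likelihood ratio.

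This paper develops an equivalence theory for the biased case. We measure the correction by $K$, the least relative entropy needed to meet the constraints. The objectives we call *steep* keep the weights nonnegative and include entropy and all powers above one. There are three main results.

First, steep objectives produce nearly the entropy solution when the controls are sums over many weakly dependent factors, each subject to moment bounds. With independent factors, a correction of size $K$ leaves a disagreement of only $O(\log(2+K))$, however many constraints there are. The proof rests on a lower bound for half-space probabilities that matches the Chernoff bound up to a polynomial factor.

Second, the agreement holds for the estimators themselves, and it begins almost as soon as the constraints can be met. In the same models, the required number of replications is $e^K$ up to polynomial factors.

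Third, we identify exactly which objectives, among those finite on $[0,\infty)$, agree asymptotically with entropy along all regular sequences of problems (defined in §4.2). An objective growing like $w(\log w)^a$ qualifies if and only if $a\ge1$. The logarithmic objective fails, as does the quadratic objective if negative weights are allowed.

Earlier arguments for entropy characterize it through properties that other objectives lack (Csiszár 1991, Bec et al. 2026) or through conditional limit theorems (Csiszár 1984). The argument here is that a user of another steep objective obtains nearly the entropy answer anyway. A precursor is the observation in statistical physics that Rényi and Gibbs ensembles under an energy constraint can agree in the thermodynamic limit (Parvan and Biró 2010, Giudice et al. 2021). We know of no earlier result that is uniform in the number of constraints, covers the estimators, or characterizes the objectives.

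Section 2 sets up the problem. Section 3 compares the corrected models, and §4 treats the estimators and the characterization. Section 5 discusses the scope of the results. The longer proofs are in two appendices.

## 2. Corrected Models and Their Estimators

### 2.1. Formulation

A replication is a random element $Z$ with law $P$. It yields an integrable vector of controls $X\in\mathbb R^d$ and a payoff $Y$. Given a target $c\in\mathbb R^d$ and $n$ independent replications, the weights solve

$$
\min\ \frac1n\sum_{i=1}^n h(\omega_i)\quad\text{subject to}\quad \omega_i\ge0,\quad \frac1n\sum_{i=1}^n\omega_i=1,\quad \frac1n\sum_{i=1}^n\omega_iX_i=c. \tag{1}
$$

The estimator is $\hat Y_h=n^{-1}\sum_i\omega_iY_i$. We set it to zero if (1) is infeasible.

Unless stated otherwise, an *objective* is a continuous, strictly convex function $h:[0,\infty)\to\mathbb R$. Adding an affine function to $h$ does not change the weights, so we take $h(0)=h(1)=0$. Write

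$$
h(w)=w\,g(\log w),\qquad g(t)=e^{-t}h(e^t). \tag{2}
$$

Then $g$ is strictly increasing and $g(0)=0$. We call $h$ **steep** if $g$ is convex. Entropy, $h(w)=w\log w$, has $g(t)=t$. The power objective $h(w)=w^p-w$, $p>1$, has $g(t)=e^{(p-1)t}-1$. Both are steep.

A probability measure $Q\ll P$ is *calibrated* if $X$ has mean $c$ under $Q$. We write $Q_h$ for the calibrated measure minimizing $\mathsf E[h(dQ/dP)]$, when it exists, and $\mathsf E_h$ for its expectation. If the multiplier equations of Glasserman and Yu (2005, §4) have a solution, then $\mathsf E_h[Y]$ is the limit they identify. Our results on estimators do not require $Q_h$ to exist.

We assume throughout that the entropy problem has a solution of the usual form.

**Condition (A).** For some $\theta\in\mathbb R^d$ and $K\in\mathbb R$, the function $L=\exp(K+\theta^\top(X-c))$ is the density with respect to $P$ of a calibrated probability measure $Q_*$.

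Write $\mathsf E_*$ for expectation under $Q_*$ and $D(\cdot\|\cdot)$ for relative entropy. Under every calibrated $Q$, the mean of $\log L$ is $K$. This gives the identity of Csiszár (1975),

$$
D(Q\|P)=K+D(Q\|Q_*). \tag{3}
$$

Thus $Q_*$ is the entropy solution and $K=D(Q_*\|P)$. We also use the Gibbs inequality

$$
\mathsf E_Q[F]\le D(Q\|R)+\log\mathsf E_R[e^F]. \tag{4}
$$

Define the half-space depth $\alpha$ of the target and the *gap* $\Delta$ by

$$
\alpha=\inf_{u\in\mathbb R^d}P\big(u^\top(X-c)\ge0\big),\qquad \Delta=\log(1/\alpha)-K. \tag{5}
$$

Taking $u=\theta$ gives $\alpha\le P(L\ge e^K)\le e^{-K}$, so $\Delta\ge0$. Also $\alpha>0$. Indeed, on the unit sphere of the span of the support of $X-c$, the map $u\mapsto P(u^\top(X-c)>0)$ is lower semicontinuous, and it is positive by Condition (A).

Finally, a payoff has *scale* $\sigma>0$ if

$$
\mathsf E_*\big[e^{s(Y-\mathsf E_*[Y])}\big]\le e^{s^2\sigma^2/2}\qquad\text{for all }s\in\mathbb R. \tag{6}
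$$

### 2.2. Applications

Our main setting has risk factors $Z=(Z_1,\dots,Z_N)$ and *additive* controls

$$
X=\sum_{j=1}^N x_j(Z_j),\qquad x_j(Z_j)\in\mathbb R^d. \tag{7}
$$

This includes any list of controls in which each control depends on one factor.

**Example 1 (Many Assets).** Let $Z_j$ be the path of the $j$th of $N$ independent assets or sectors, each calibrated to its own options. The factors remain independent under $Q_*$. If changing $Z_j$ alters $Y$ by at most $a_j$, then (6) holds with $\sigma^2=\sum_ja_j^2/4$ (McDiarmid 1989). An option on an equally weighted basket of bounded components therefore has scale $O(N^{-1/2})$. If each asset is mispriced by a fixed amount, calibration can move the basket price by an amount of order one. Under the moment bounds of Corollary 1, all steep objectives agree on that price to within $O(\sqrt{\log N/N})$.

**Example 2 (Many Dates).** Let $Z_j$ be the state of a Markov chain at date $j$, with transition densities between $1/b$ and $b$ relative to a reference probability measure. The constraints may be option prices at each date, or exact moments imposed to offset discretization error. The mixing condition (M1) below holds with $B=b^2$.

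**Example 3 (Replacing a Likelihood Ratio).** Suppose that we want expectations under $Q_*$ and know $c$, but do not evaluate $L$. Theorem 4 bounds the error made by using the weights of any steep objective in its place.

## 3. Agreement of the Corrected Models

### 3.1. A General Bound

Depth matters because it supplies calibrated weights of bounded size.

**Lemma 1.** *Let $X$ be integrable under a probability measure for which $c$ has depth at least $\alpha>0$. Then there is a calibrated density $w$ with $0\le w\le1/\alpha$.*

**Proof.** The set $C=\{\mathsf E[wX]:0\le w\le1/\alpha,\ \mathsf E[w]=1\}$ is convex. It is compact by weak* compactness in $L^\infty$. If $c\notin C$, some $u$ satisfies $u^\top(x-c)<0$ for all $x\in C$. But the normalized indicator $w$ of $\{u^\top(X-c)\ge0\}$ is at most $1/\alpha$ and has $\mathsf E[w\,u^\top(X-c)]\ge0$, a contradiction. □

A steep $h$ satisfies $g(t)\ge\lambda t$ for some $\lambda>0$, and hence $h(w)\ge\lambda w\log w$. Lemma 1 and weak compactness in $L^1$ then show that $Q_h$ exists whenever $X$ is bounded.

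**Theorem 1.** *Suppose that Condition (A) holds, $h$ is steep, and $Q_h$ exists. Then*

$$
D(Q_h\|Q_*)\le\Delta,
$$

*and every payoff of scale $\sigma$ satisfies $|\mathsf E_h[Y]-\mathsf E_*[Y]|\le\sigma\sqrt{2\Delta}$.*

**Proof.** Let $w_h=dQ_h/dP$, and take $w$ from Lemma 1. Since $\mathsf E[h(w_h)]\le\mathsf E[h(w)]<\infty$, the relative entropy $D(Q_h\|P)$ is finite. By Jensen's inequality, (2), and optimality,

$$
g\big(D(Q_h\|P)\big)\le\mathsf E_h[g(\log w_h)]=\mathsf E[h(w_h)]\le\mathsf E[w\,g(\log w)]\le g\big(\log(1/\alpha)\big). \tag{8}
$$

Thus $D(Q_h\|P)\le K+\Delta$, and (3) gives the first claim. For the second, apply (4) with $R=Q_*$ and $F=s(Y-\mathsf E_*[Y])$, and optimize over $s$. □

This use of (3) follows Csiszár's (1984) treatment of Gibbs conditioning, which Dembo and Zeitouni (1996) refined for i.i.d. variables. The comparison of objectives now reduces to bounding $\Delta$. A first bound needs no factor structure.

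**Proposition 1.** *Suppose that every $U=u^\top(X-c)$ satisfies $\mathsf E_*[U^2]\le\Gamma(\mathsf E_*|U|)^2$, where $\Gamma\ge1$. Let $V=\mathsf{Var}_*[\log L]$. Then $\Delta\le\sqrt{8\Gamma V}+\log(8\Gamma)$.*

**Proof.** Because $\mathsf E_*[U_+]=\mathsf E_*|U|/2$, the Cauchy–Schwarz inequality gives $Q_*(U\ge0)\ge1/(4\Gamma)$. Chebyshev's inequality gives $Q_*(\log L>K+\sqrt{8\Gamma V})\le1/(8\Gamma)$. Therefore

$$
P(U\ge0)=\mathsf E_*[L^{-1};U\ge0]\ge e^{-K-\sqrt{8\Gamma V}}/(8\Gamma).\qquad□
$$

### 3.2. Many Risk Factors

The term $\sqrt V$ is typically of order $\sqrt N$. For additive controls the gap is much smaller. Let $\mathcal V_j=\{u^\top x_j(Z_j):u\in\mathbb R^d\}$. Let $\ell_j$ be the density of the law of $Z_j$ under $Q_*$ with respect to its law under $P$. Denote by $P_{\le k}$ and $P_{>k}$ the laws of the first $k$ factors and of the remaining factors.

**Condition (M).** The controls have the form (7), and there are constants $B,\Gamma\ge1$ such that:

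- (M1) $B^{-1}P_{\le k}\otimes P_{>k}\le P\le B\,P_{\le k}\otimes P_{>k}$ for $1\le k<N$.
- (M2) $\mathsf E[\ell_j^2]\le\Gamma$ for each $j$.
- (M3) $\mathsf{Var}_*[f]\le\Gamma(\mathsf E_*|f-\mathsf E_*f|)^2<\infty$ for each $j$ and each $f\in\mathcal V_j$.

Part (M2) limits the correction to any single factor. Part (M3) holds if the kurtosis of each $f$ under $Q_*$ is at most $\Gamma$, by the Hölder inequality

$$
(\mathsf E[\xi^2])^3\le(\mathsf E|\xi|)^2\,\mathsf E[\xi^4]. \tag{9}
$$

**Theorem 2.** *Under Conditions (A) and (M),*

$$
(4NB\Gamma)^{-11}e^{-K}\le\alpha\le e^{-K}.
$$

*Consequently, $D(Q_h\|Q_*)\le11\log(4NB\Gamma)$ for every steep $h$ for which $Q_h$ exists.*

The bound does not involve $d$. It remains $O(\log N)$ if $B$ and $\Gamma$ grow polynomially in $N$. For independent factors, $N$ can be removed as well. In that case $K=\sum_jK_j$, where $K_j=\mathsf E[\ell_j\log\ell_j]$.

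**Corollary 1.** *Suppose that Condition (A) and (7) hold and that the factors are independent. Suppose that, for some $\Gamma\ge1$ and every $j$, we have $\log\mathsf E[\ell_j^2]\le\Gamma\min(1,K_j)$, and every nonconstant $f\in\mathcal V_j$ has kurtosis at most $\Gamma$ under $Q_*$. Then*

$$
\Delta\le11\log(4+4\Gamma K)+11(1+\Gamma).
$$

*The same bound holds for $D(Q_h\|Q_*)$ whenever $h$ is steep and $Q_h$ exists.*

Both results are proved in Appendix A.

Comparisons of $\alpha$ with $e^{-K}$ arise in the study of random polytopes. Dyer et al. (1992) and Bárány and Pór (2001) treat the cube, and Pafis (2023) treats i.i.d. coordinates. Brazitikos and Chasapis (2024) give sharp estimates for log-concave laws, and Pafis (2026) obtains polynomial factors for convex bodies. These can also be combined with Theorem 1. Theorem 2 requires no convexity, independence, identical distributions, or nonlattice condition. Its proof splices two independent copies of a path, a device Keller and Klein (2019) use for sums of bounded independent variables.

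Corollary 1 makes the disagreement negligible relative to the correction when $K$ is large. For diversified additive payoffs, this remains true when $K$ is bounded.

**Theorem 3.** *Consider a sequence of problems satisfying Condition (A) and (7), with independent factors. Let $b=\max_j\|\log\ell_j\|_\infty$. Suppose that $\liminf K>0$ and $b^2/K\to0$. Suppose also that, for a fixed $\Gamma$, we have $b\le\Gamma$ and*

$$
\|f-\mathsf Ef\|_\infty\le\Gamma\sqrt{\mathsf{Var}[f]}<\infty\qquad\text{for all $j$ and all }f\in\mathcal V_j.
$$

*Let $Y=\sum_jy_j(Z_j)$, where $|y_j|\le a_j$, $\sum_ja_j^2=1$, and $\max_ja_j\to0$. Then, for each fixed steep $h$,*

$$
\mathsf E_h[Y]-\mathsf E_*[Y]=o(\sqrt K).
$$

Here $\sqrt K$ is the scale of the correction itself, since (4) gives $|\mathsf E_*[Y]-\mathsf E[Y]|\le\sqrt{2K}$. The proof is in Appendix B. For bounded $K$, the mechanism resembles the insensitivity of Gaussian regression to the link function (Brillinger 1983).

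### 3.3. Two Explicit Examples

*The logarithm is necessary.* Let $X=N^{-1/2}\sum_jZ_j$ with independent standard normal factors, and let $N\ge c^2$. Under $Q_*$, $X$ is $N(c,1)$. Thus $K=c^2/2$, and Corollary 1 applies with $\Gamma=3$.

For $h(w)=w^2-w$, the first-order conditions make $dQ_h/dP$ proportional to $(X-s)_+$, where $s\to\infty$ as $c\to\infty$. Under $Q_h$, the variable $X-s$ has density proportional to $ye^{-sy-y^2/2}$ on $(0,\infty)$. Its mean $c-s$ is therefore at most $2/s$, so its differential entropy is at most $1+\log(2/s)$. The $N(c,1)$ density is less than one, and hence

$$
D(Q_h\|Q_*)\ge\log(s/2)-1=\tfrac12\log K-O(1).
$$

*A large correction is not enough.* Let $X$ take the values $0,1,2$ with probabilities proportional to $1,e^{-3m},e^{-4m}$, and let $c=1$. The calibrated laws are $(q,1-2q,q)$. Their relative entropy is $(3-2q)m+O(1)$, so entropy selects $q\to1/2$ as $m\to\infty$. The quadratic cost is of order $(1-2q)^2e^{3m}+q^2e^{4m}$, so it selects $q\to0$. Here one factor carries the whole correction, and $\Delta\sim K/2$.

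## 4. Agreement of the Estimators

### 4.1. The Number of Replications

Define

$$
n_0=\frac{64d}{\alpha}\log\frac{96d}{\alpha}.
$$

Under Corollary 1 with $\Gamma$ fixed, $n_0$ is at most $e^K$ times a polynomial in $K$ and $d$. Under Theorem 2, the polynomial also involves $N$, $B$, and $\Gamma$.

**Theorem 4.** *Suppose that Condition (A) holds.*

*(i) Problem (1) is feasible with probability at most $ne^{-K}$.*

*(ii) Let $n\ge n_0$, let $0<\delta<1$, and let $Y$ have scale $\sigma$. With probability at least $1-2\delta-4e^{-n\alpha/32}$, problem (1) is feasible and, simultaneously for all steep $h$,*

$$
|\hat Y_h-\mathsf E_*[Y]|\le\sigma\sqrt{2\big(\Delta+\log(2/\delta)\big)}.
$$

**Proof.** Feasibility requires $\theta^\top(X_i-c)\ge0$ for some $i$. Each of these events has probability at most $e^{-K}$, which proves (i).

For (ii), let $P_n$ be the empirical measure. We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor 1993). For a class of sets with growth function $S$, and $n>2/\epsilon^2$, it states that

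$$
\Pr\Big(\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\epsilon\Big)\le4S(2n)e^{-n\epsilon^2/4}.
$$

Apply it with $\epsilon=\sqrt\alpha/2$ to the sets $\{x:u^\top(x-c)\ge0\}$, for which $S(2n)\le(2n+1)^d$. The condition $n\ge n_0$ implies $d\log(2n+1)\le n\alpha/32$. Hence, with probability at least $1-4e^{-n\alpha/32}$, the target has depth at least $\alpha/2$ under $P_n$. On that event, Lemma 1 shows that

$$
\text{problem (1) has feasible weights bounded by }2/\alpha. \tag{10}
$$

Put $\mathcal E(\omega)=n^{-1}\sum_i\omega_i\log\omega_i$. When (10) holds, the argument in (8), applied to $P_n$, gives $\mathcal E(\omega)\le K+\Delta+\log2$ for the optimal weights of every steep $h$.

All feasible weights satisfy $n^{-1}\sum_i\omega_i\log L_i=K$. Apply Jensen's inequality to $\log(L_ie^{F_i}/\omega_i)$ with probabilities $\omega_i/n$. For any function $F$ of the replication, this gives

$$
\frac1n\sum_i\omega_iF_i\le\mathcal E(\omega)-K+\log\Big(\frac1n\sum_iL_ie^{F_i}\Big). \tag{11}
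$$

Take $F=\pm s(Y-\mathsf E_*[Y])$ with $s>0$. The last average in (11) does not depend on $h$, and its mean is at most $e^{s^2\sigma^2/2}$. By Markov's inequality, outside a further event of probability $2\delta$,

$$
s\,|\hat Y_h-\mathsf E_*[Y]|\le\Delta+\log(2/\delta)+s^2\sigma^2/2.
$$

Choosing $s=\sigma^{-1}\sqrt{2(\Delta+\log(2/\delta))}$ completes the proof. □

Hayakawa et al. (2023) showed that the sample size needed for feasibility is $1/\alpha$ up to a factor of order $d$. Theorems 2 and 4 evaluate this threshold and show what the estimators do once it is passed. The same leading term $e^K$ governs importance sampling with the exact likelihood ratio, provided that $\log L$ is concentrated (Chatterjee and Diaconis 2018).

### 4.2. The Objectives That Agree with Entropy

Call a sequence of problems satisfying Condition (A) *regular* if $K\to\infty$ and $\Delta/K\to0$. Proposition 1, Theorem 2, and Corollary 1 each give sufficient conditions.

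Call an objective **entropic** if its weights asymptotically avoid whatever the entropy solution makes exponentially rare. Precisely, we require the following for every regular sequence, every choice of sample sizes $n\ge n_0$, and every $\gamma>0$. If events $A$ satisfy $Q_*(A)\le e^{-\gamma K}$, then the estimator of $Y=\mathbf 1_A$ tends to zero in probability. An entropic objective thus reproduces the entropy price of uniformly bounded payoffs with scale $O(K^{-1/2})$.

Let $\check g$ be the greatest convex minorant of $g$ on $[0,\infty)$.

**Condition (G).** For every $\epsilon>0$, $\check g((1+\epsilon)t)\ge g(t)$ for all sufficiently large $t$.

**Theorem 5.** *A continuous, strictly convex objective $h:[0,\infty)\to\mathbb R$ is entropic if and only if it satisfies Condition (G). If (G) fails, there is a counterexample with i.i.d. exponential factors and a single control.*

Steep objectives satisfy (G). If $h(w)\sim w(\log w)^a$ as $w\to\infty$, with $a>0$, then (G) holds exactly when $a\ge1$. In general, (G) forces $\check g\not\equiv0$, and hence

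$$
\liminf_{w\to\infty}\frac{h(w)}{w\log w}>0.
$$

So entropy gives the common answer of the entropic objectives, and it also has the slowest growth possible among them.

The other two objectives studied by Glasserman and Yu fall outside Theorem 5. One is infinite at zero, and the other permits negative weights.

**Proposition 2.** *The objective $-\log w$ is not entropic. Neither is the quadratic objective when the constraints $\omega_i\ge0$ are dropped.*

Theorem 5 and Proposition 2 are proved in Appendix B.

## 5. Concluding Remarks

In the unbiased case, smooth objectives reduce to the quadratic one. We have shown that along regular sequences of large corrections, steep objectives reduce to entropy, and that Condition (G) marks the exact extent of this behavior. With nonnegative weights, no objective can lower the number of replications below order $e^K$. In the models of §3.2, every steep objective achieves the accuracy of Theorem 4 within a polynomial factor of that number.

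The results have limits. Agreement holds on the scale of the correction, for concentrated payoffs, and we do not claim it in total variation. With few factors the objective still matters, as in the option example of Glasserman and Yu. Condition (A) can fail for heavy-tailed controls. Condition (M1) generally fails when there is a persistent common factor, or when the factors are successive levels of a random walk. Theorems 1 and 4 still apply to those models, but $\Delta$ must be bounded separately. The constants in Theorem 2 have not been optimized.

## Appendix A. Bounds on the Gap

**Proof of Theorem 2.** Only the lower bound on $\alpha$ remains to be shown. Fix $u$ and put $f_j=u^\top x_j(Z_j)$, so that $u^\top(X-c)=\sum_j(f_j-\mathsf E_*f_j)$. Set $\eta=(3N)^{-4}\Gamma^{-3}$, and choose $q_j$ with

$$
P(f_j>q_j)\le\eta\le P(f_j\ge q_j).
$$

We truncate each $f_j$ at $q_j$, tilt the truncated sum, and then splice two tilted paths. The first lemma shows that truncation loses little.

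**Lemma 2.** $\mathsf E_*(f_j-q_j)_+\le N^{-1}\mathsf E_*(q_j-f_j)_+$.

**Proof.** Drop the index $j$. The claim is trivial for constant $f$. Otherwise, let $m=\mathsf E_*f$ and $\mu=\mathsf E_*|f-m|>0$. By (M2) and the Cauchy–Schwarz inequality, $Q_*(f>q)\le\sqrt{\Gamma\eta}=(3N)^{-2}\Gamma^{-1}$. Then (M3) gives

$$
\mathsf E_*\big[|f-m|;\,f>q\big]\le\mu/(3N).
$$

If $q<m$, the left side would be at least $\mathsf E_*(f-m)_+=\mu/2$, which is impossible. So $q\ge m$. It follows that $\mathsf E_*(f-q)_+\le\mu/(3N)$ and $\mathsf E_*(q-f)_+\ge\mu/2$. □

Define

$$
\xi_j=\min(f_j-q_j,0),\qquad U=\sum_j\xi_j,\qquad x=\sum_j(\mathsf E_*f_j-q_j).
$$

Since $u^\top(X-c)\ge U-x$, it suffices to bound $P(U\ge x)$ from below. Lemma 2 gives

$$
x=\mathsf E_*U+\sum_j\mathsf E_*(f_j-q_j)_+\le(1-1/N)\,\mathsf E_*U\le0. \tag{12}
$$

For $t\ge0$, let $\psi(t)=\log\mathsf E[e^{tU}]$ and $dP^t=e^{tU-\psi(t)}dP$. By (4), $t\,\mathsf E_*U-\psi(t)\le K$. Repeated use of (M1) gives $P(U=0)\ge(\eta/B)^N$, so $-\psi(t)\le N\log(B/\eta)$. Combining these bounds with (12), we obtain

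$$
tx-\psi(t)\le\Big(1-\frac1N\Big)\big(t\,\mathsf E_*U-\psi(t)\big)-\frac{\psi(t)}N\le K+\log(B/\eta). \tag{13}
$$

**Lemma 3.** *For all $t\ge0$, $a>0$, and $1\le k\le N$,*

$$
P^t_{\le k}\otimes P^t_{>k}\le B^6P^t\qquad\text{and}\qquad P^t(t\xi_k<-a)\le B^4e^{-a}/\eta.
$$

**Proof.** If two probability measures are within a factor $M$ of each other, their tilts by $e^{tU}$ are within a factor $M^2$. Thus $P^t$ is within a factor $B^2$ of the tilt $R$ of $P_{\le k}\otimes P_{>k}$. Because $U$ is additive, $R$ is again a product. Hence $P^t_{\le k}\otimes P^t_{>k}\le B^4R\le B^6P^t$.

Two uses of (M1) show that $P$ is within a factor $B^2$ of $P_{<k}\otimes P_k\otimes P_{>k}$. After tilting, this gives

$$
P^t(t\xi_k<-a)\le B^4\,\frac{\mathsf E[e^{t\xi_k};\,t\xi_k<-a]}{\mathsf E[e^{t\xi_k}]}\le\frac{B^4e^{-a}}{\eta},
$$

because $P(\xi_k=0)\ge\eta$. □

If $P(U\ge x)\ge1/2$, we are done. Otherwise, note that $P^t(U\ge x)$ is continuous in $t$. It tends to one as $t\to\infty$, because $x\le0$ and $P^t(U=0)\to1$. Choose $t>0$ with $P^t(U\ge x)=1/2$, and put $a=\log(8NB^4/\eta)$.

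Let $Z$ and $Z'$ be independent with law $P^t$, and form the spliced paths

$$
W^k=(Z'_1,\dots,Z'_k,Z_{k+1},\dots,Z_N),\qquad 0\le k\le N.
$$

The event $U(W^0)<x\le U(W^N)$ has probability $1/4$. Moreover,

$$
U(W^k)-U(W^{k-1})=\xi_k(Z'_k)-\xi_k(Z_k)\le-\xi_k(Z_k).
$$

By Lemma 3, all these increments are at most $a/t$, except with probability at most $1/8$. By considering the first crossing of $x$, we see that with probability at least $1/8$ some $k\ge1$ has $U(W^k)\in[x,x+a/t)$. The law of each $W^k$ is at most $B^6P^t$, so

$$
P^t(x\le U<x+a/t)\ge\frac1{8NB^6}.
$$

Undoing the tilt and using (13), we get

$$
P(U\ge x)\ge\frac{e^{\psi(t)-tx-a}}{8NB^6}\ge\frac{\eta^2e^{-K}}{64N^2B^{11}}=\frac{e^{-K}}{64\cdot3^8N^{10}B^{11}\Gamma^6}.
$$

Since $64\cdot3^8<4^{11}$ and $u$ was arbitrary, the bound on $\alpha$ follows. Theorem 1 gives the remaining claim. □

**Proof of Corollary 1.** The factors are independent under both $P$ and $Q_*$. The quantities $\rho_j=\log\mathsf E[\ell_j^2]$ therefore add when factors are merged. Merge consecutive factors, closing each group as soon as its total reaches one. There are at most $1+\sum_j\rho_j\le1+\Gamma K$ groups, and each has total at most $1+\Gamma$.

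A sum of independent variables with kurtosis at most $\Gamma$ has kurtosis at most $\Gamma+3\le e^{1+\Gamma}$. By (9), the merged problem satisfies Condition (M) with $B=1$ and with $e^{1+\Gamma}$ in place of $\Gamma$. Merging changes neither $K$ nor $\alpha$, so Theorem 2 gives the result. □

## Appendix B. Proofs of the Limit Theorems

**Proof of Theorem 3.** The controls are bounded, so $Q_h$ exists. We first check the hypotheses of Corollary 1. For $0<z\le e^\Gamma$, we have $(z-1)^2\le2e^\Gamma(z\log z-z+1)$. Hence $\log\mathsf E[\ell_j^2]\le\min(\Gamma,2e^\Gamma K_j)$. Also, $\mathsf{Var}_*[f]\ge e^{-\Gamma}\mathsf{Var}[f]$ for $f\in\mathcal V_j$, so the kurtosis of $f$ under $Q_*$ is at most $4\Gamma^2e^\Gamma$.

Thus $\Delta=O(\log(2+K))$. By Hoeffding's lemma, $Y$ has scale one, and Theorem 1 settles the case $K\to\infty$. By passing to subsequences, we may assume from now on that $K\to r^2/2$ with $0<r<\infty$. Then $b\to0$. We center $Y$ under $P$, take all norms under $P$, and let $G$ denote a standard normal variable.

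*Step 1: Linearization.* Put $s_j=\log\ell_j-\mathsf E[\log\ell_j]$ and $S=\sum_js_j=\theta^\top(X-\mathsf EX)$. Then $|s_j|\le2b$, and Taylor expansion gives

$$
\ell_j=1+s_j+O(s_j^2+\mathsf E[s_j^2]),\qquad K_j=\big(\tfrac12+O(b)\big)\mathsf E[s_j^2].
$$

Hence $\mathsf E[S^2]\to r^2$, and $S/r\Rightarrow G$ by Lindeberg's theorem. By the Cauchy–Schwarz inequality, uniformly over sums $U=\sum_jf_j(Z_j)$ with centered terms,

$$
\mathsf E_*[U]=\mathsf E[US]+O(b\|U\|_2). \tag{14}
$$

*Step 2: An upper bound on the optimal cost.* Let $\phi$ be bounded and bounded away from zero, with two bounded continuous derivatives. Suppose that $\mathsf E[\phi(G)]=1$ and $\mathsf E[G\phi(G)]=r$. We claim that

$$
\limsup\mathsf E[h(w_h)]\le\mathsf E[h(\phi(G))],\qquad w_h=dQ_h/dP. \tag{15}
$$

Gaussian integration by parts gives $\mathsf E[\phi'(G)]=r$. Expanding in each $s_j$ and using independence and (14), we find, uniformly in $U$,

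$$
\mathsf E[U\phi(S/r)]=\sum_j\mathsf E[f_js_j]\,\frac1r\,\mathsf E\Big[\phi'\Big(\frac{S-s_j}r\Big)\Big]+O(b\|U\|_2)=\mathsf E_*[U]+o(\|U\|_2).
$$

Also, $\mathsf E[\phi(S/r)]\to1$.

Write an affine function of $X$ as $F=\mathsf EF+U$. The kurtosis of $U$ is at most $\Gamma^2+3$. By (9), $|\mathsf EF|+\|U\|_2\le C\|F\|_1$, where $C$ depends only on $\Gamma$. On these functions, the functional $F\mapsto\mathsf E_*[F]-\mathsf E[F\phi(S/r)]$ therefore has norm $o(1)$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it equals $\mathsf E[F\zeta]$ for some $\zeta$ with $\|\zeta\|_\infty\to0$. Eventually $\phi(S/r)+\zeta$ is positive and is a calibrated density. Its cost tends to $\mathsf E[h(\phi(G))]$, which proves (15).

*Step 3: A price difference would contradict optimality.* Suppose that $\mathsf E_h[Y]-\mathsf E_*[Y]\to y\ne0$ along a subsequence. The costs are bounded, by (8). Along a further subsequence, $\mathsf E[h(w_h)]\to J<\infty$, the covariance matrix of $(S,Y)$ converges, and

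$$
(w_h,S,Y)\Rightarrow(w,\ rG,\ \beta G+\beta'G'),
$$

where $G$ and $G'$ are independent standard normal variables.

The quantities $\mathsf E[w_h\log w_h]$ are bounded. So is every fixed exponential moment of $|S|$ and $|Y|$, by the Bernstein and Hoeffding inequalities. The inequality $wz\le(w\log w+e^{Mz})/M$, valid for every $M>0$, then shows that $w_h$, $w_hS$, and $w_hY$ are uniformly integrable.

Since $\mathsf E_h[S]=\mathsf E_*[S]$, equation (14) yields $\mathsf E[wG]=r$ and $y=\beta'r'$, where $r'=\mathsf E[wG']$. Thus $r'\ne0$. Also, $\mathsf E[w]=1$. Fatou's lemma and strict convexity give $J\ge\mathsf E[h(w)]>0$.

Let $R=(r^2+r'^2)^{1/2}>r$. Conditioning $w$ on the standard normal variable $(rG+r'G')/R$ produces a function $\phi_0\ge0$ with

$$
\mathsf E[\phi_0(G)]=1,\qquad\mathsf E[G\phi_0(G)]=R,\qquad\mathsf E[h(\phi_0(G))]\le J.
$$

Average $\phi_0$ over the cells of a finite partition of the line, using Gaussian measure, to get $\phi_1$. Then put $\phi_2(z)=\mathsf E[\phi_1(\rho z+\sqrt{1-\rho^2}\,G)]$ with $0<\rho<1$. Both operations preserve total mass and, by Jensen's inequality, do not increase the cost. For a fine enough partition and $\rho$ near one, $R_2=\mathsf E[G\phi_2(G)]$ still exceeds $r$.

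With $\lambda=r/R_2<1$, the function $\phi=1-\lambda+\lambda\phi_2$ meets the requirements of Step 2 and has cost at most $\lambda J$. Now (15) gives $J\le\lambda J$, a contradiction. □

**Proof of Theorem 5.** *Sufficiency.* The function $\check g$ is convex, nonnegative, and nondecreasing, with $\check g(0)=0$. Under (G) it is not identically zero, so $g(t)\ge\check g(t)\to\infty$.

Take a regular sequence with $n\ge n_0$, and put $t=\log(2/\alpha)=K(1+o(1))$. The event (10) has probability tending to one. On it, the optimal cost is at most $g(t)$. With $C=-\min_{[0,1]}h$, Jensen's inequality gives

$$
\check g\Big(\frac1n\sum_i\omega_i(\log\omega_i)_+\Big)\le\frac1n\sum_{i:\,\omega_i\ge1}h(\omega_i)\le g(t)+C.
$$

For fixed $\epsilon>0$ and large $t$, convexity and (G) give

$$
\check g\big((1+\epsilon)^2t\big)\ge(1+\epsilon)\,\check g\big((1+\epsilon)t\big)\ge(1+\epsilon)g(t)>g(t)+C.
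$$

Therefore $\mathcal E(\omega)\le(1+\epsilon)^2t$. As $\epsilon$ is arbitrary, $\mathcal E(\omega)\le K+o(K)$.

Apply (11) with $F=\gamma K\mathbf 1_A$. The last average in (11) has mean at most two, so its logarithm is bounded above in probability. Dividing by $\gamma K$ shows that the estimator of $\mathbf 1_A$ tends to zero.

*Necessity.* If (G) fails, there are $\kappa>1$ and a sequence $t\to\infty$ with $\check g(\kappa^4t)<g(t)$. A convex minorant is an infimum over finite mixtures. So there is a finitely valued random variable $T_0\ge0$ with $\mathsf E[T_0]=\kappa^4t$ and $\mathsf E[g(T_0)]<g(t)$. Independently replace $T_0$ by zero with probability $1-1/\kappa$. The resulting variable $T$ satisfies

$$
\mathsf E[T]=\kappa^3t,\qquad\mathsf E[g(T)]<g(t)/\kappa. \tag{16}
$$

Let $I(z)=z-1-\log z$, and fix $a>2$ so large that $I(a-1)>a/\kappa$. Take $N=\lfloor\kappa^2t/a\rfloor$ independent exponential factors with mean one. Set

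$$
X=\sum_jZ_j,\qquad c=aN,\qquad A=\{X<(a-1)N\}.
$$

Under $Q_*$, the factors are independent exponentials with mean $a$, and $K=NI(a)$. Proposition 1, with $\Gamma=9$ and $V=N(a-1)^2$, shows that this sequence is regular. For some $\gamma>0$ and all large $t$, Chernoff's inequality gives

$$
Q_*(A)\le e^{-\gamma K},\qquad P(A^c)\le e^{-NI(a-1)}\le e^{-\kappa t}. \tag{17}
$$

Next we construct feasible weights of low cost. For $\tau\ge0$, choose $z_\tau\ge0$ with $P(X\ge z_\tau)=e^{-\tau}$, and let $v_\tau=e^\tau\mathbf 1\{X\ge z_\tau\}$. Since $X\ge Z_1$, we have $z_\tau\ge\tau$. Also, $\mathsf E[h(v_\tau)]=g(\tau)$. Let $v$ be the average of $v_\tau$ over the law of $T$. Then $v$ takes finitely many values, and (16) gives

$$
\mathsf E[v]=1,\qquad\mathsf E[vX]\ge\kappa^3t>c>\mathsf E[X],\qquad\mathsf E[h(v)]<g(t)/\kappa.
$$

Evaluate $v$ on the sample and normalize it to have average one. By the law of large numbers, the strict inequalities persist for large $n$. Mixing these weights with the uniform weights, which have cost zero, then meets the constraint exactly. We may therefore choose $n\ge n_0$ growing so quickly that, with probability tending to one, the optimal weights exist and

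$$
\frac1n\sum_ih(\omega_i)\le g(t)/\kappa,\qquad P_n(A^c)\le2e^{-\kappa t}. \tag{18}
$$

Let $p=n^{-1}\sum_i\omega_i\mathbf 1\{\omega_i\ge e^t\}$ and $q=n^{-1}\sum_i\omega_i\mathbf 1\{\omega_i<1\}$, so that $q\le1-p$. Apply Jensen's inequality to the numbers $\omega_i\mathbf 1\{\omega_i<1\}$. This shows that the cost is at least $pg(t)+h(q)$. For $t\ge1$, (18) then implies

$$
p\le1/\kappa+|h(q)|/g(1).
$$

Choose $\beta\in(0,1/2)$ so small that $1-2\beta>1/\kappa+\max_{[0,2\beta]}|h|/g(1)$. The last display forces $1-p>2\beta$.

By (18), the replications in $A^c$ with $\omega_i<e^t$ carry total normalized weight at most $2e^{-(\kappa-1)t}\to0$. So, with probability tending to one, the estimator of $\mathbf 1_A$ is at least $\beta$. In view of (17), $h$ is not entropic. □

**Proof of Proposition 2.** Use the same exponential model and event $A$, with any fixed $a>2$. Let $N\to\infty$, and let $n\ge n_0$ grow sufficiently quickly.

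For $-\log w$, repeat the construction of feasible weights with $v=(1+v_{2c})/2$. With probability tending to one, it produces weights that are all at least $1/3$, and $\pi=P_n(A)\ge1/2$. Let $\hat Y$ be the estimator of $\mathbf 1_A$. Jensen's inequality, applied on $A$ and on $A^c$, gives

$$
\log3\ge-\frac1n\sum_i\log\omega_i\ge\pi\log(1/\hat Y)-\log2.
$$

Hence $\hat Y\ge1/36$.

For the quadratic objective with signed weights, the estimator is the least squares fit at $c$. As $n\to\infty$, it converges to $P(A)+(a-1)\mathsf{Cov}[X,\mathbf 1_A]$. The covariance is at most $\sqrt{NP(A^c)}\to0$ in absolute value, so this limit tends to one as $N\to\infty$. □
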